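# Optimal Tree-Decodable Codes on $n\ge3$ Channels Lose Less Than $(n-2)/(n-1)$ of a Symbol to Prefix Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On three or more channels, the best code with a decoding tree can be longer than the best prefix code. We ask how much longer it can be. For finite sources and $n\ge3$ channels whose smallest alphabet has size $q$, we prove that the expected lengths differ by less than $\frac{n-2}{n-1}\ln q$ nats. For every such $n$, the constant is best possible and is approached by large alphabets. When all alphabet sizes are raised to the $k$-th power, we determine the largest difference up to an error exponentially small in $k$: it is $k$ times the value of a finite game in which the decoder chooses only its root. For three channels, we also show that the worst ratio of the two lengths tends to $15/14$ in the large-alphabet limit.

## I. Introduction

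In single-channel source coding, a decoding tree costs nothing. Every uniquely decodable code has the codeword lengths of a prefix code [1], every prefix code has a decoding tree, and Huffman's procedure finds an optimal one [2].

Yao and Yeung [3] introduced codes whose codewords are spread over several channels, and found a three-channel prefix code without a decoding tree. The model was extended to unequal alphabet sizes in [4]. Insisting on a tree still costs nothing if the alphabet sizes are equal [3] or if there are two channels [5, Thm. 3].

Yin, Wong, Tahernia and Lai [6] showed that in general it does cost something. They call a tuple of alphabet sizes *above tree line* if prefix codes beat tree-decodable codes on some source, and they give a sufficient condition for this. The difference they compute, for the sizes $(5,3,2)$, is about $0.0032$ nats. In the other direction, a Huffman code on the smallest alphabet, of size $q$, is within $\ln q$ nats of the entropy [5, Thm. 5]. We know of no better general upper bound. This suggests a quantitative question: how far above the tree line can a tuple be?

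In this work, we first show that, over large alphabets, almost all of the cost of a decoding tree is incurred at its root. We then use this fact to compute the largest difference for the powers of any fixed tuple. This leads to the answer: on $n\ge3$ channels, the supremum of the loss is exactly $(n-2)/(n-1)$ symbols of the smallest alphabet.

## II. Preliminaries

Let $\mathbb N=\{0,1,\dots\}$ and $\mathbb Z_n=\{0,\dots,n-1\}$. Lengths are in nats unless stated otherwise. A *source* is a finite multiset $P=\{p_j\}_{j\in\mathbb Z_m}$ of $m\ge2$ positive probabilities with sum $1$.

### A. Multichannel Prefix Codes

Let $Q=(q_i)_{i\in\mathbb Z_n}$, with every $q_i\ge2$, be the alphabet sizes. Throughout, we write
$$q=\min_i q_i,\qquad a_i=\ln q_i,\qquad h=\ln q .$$
A *word* $\mathbf c$ consists of one possibly empty string for each channel. If these strings have lengths $\ell_i$, then $\langle\ell_i\rangle_{i\in\mathbb Z_n}$ is the *length tuple* of $\mathbf c$. Its *descriptive length* is $|\mathbf c|=\sum_i\ell_ia_i$, and its *support* is $\{i:\ell_i>0\}$. The possible descriptive lengths form the set
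$$S=\Big\{\sum_i\ell_ia_i:\ell_i\in\mathbb N\Big\}.$$

A code $C=\{\mathbf c_j\}_{j\in\mathbb Z_m}$ on $P$ has expected length $L(C)=\sum_jp_j|\mathbf c_j|$. We denote the support of $\mathbf c_j$ by $F_j$.

- The code is *uniquely decodable* if distinct source sequences have distinct channel-wise concatenations.
- It is a *prefix code* if every two codewords have a channel on which neither is a prefix of the other.
- It is *tree-decodable* if its codewords are spelled by the root-to-leaf paths of a decoding tree. Each internal node of such a tree has a *class* $i$, and its branches carry distinct symbols of channel $i$.

Each of these classes contains the next [3], [5]. The optimal expected lengths therefore satisfy $L_{\rm ud}(P)\le L_{\rm pre}(P)\le L_{\rm tree}(P)$.

**Kraft Inequality** ([3], [4, Thm. 1])**:** Every uniquely decodable code satisfies $\sum_je^{-|\mathbf c_j|}\le1$.

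A family of nonempty sets is *intersecting* if every two of its members meet. The supports of a uniquely decodable code form an intersecting family, because words with disjoint supports commute.

### B. Altitude

**Definition 1 (Altitude).** The *altitude* of $Q$ is
$$\Delta(Q)=\sup_P\big(L_{\rm tree}(P)-L_{\rm pre}(P)\big).$$
Replacing $L_{\rm pre}$ by $L_{\rm ud}$ defines $\Delta_{\rm ud}(Q)\ge\Delta(Q)$.

Thus $Q$ is above tree line in the sense of [6] if and only if $\Delta(Q)>0$.

## III. The Cost of a Decoding Tree

### A. Packing and Rounding

A decoding tree whose root has class $i$ forces every codeword to use channel $i$. Our first lemma says that a common channel is also sufficient, given some slack in the Kraft inequality. For $q>2n$, put
$$\kappa_0=1-\frac{(q-1)n}{q(q-n)}\ \ge\ \frac{q-2n}{q-n}.$$

**Lemma 1 (Packing).** *Let $q>2n$. Suppose that finitely many length tuples all have a positive $i$-th entry, and that their descriptive lengths $y_j$ satisfy $\sum_je^{-y_j}\le\kappa_0$. Then some tree-decodable code has exactly these length tuples.*

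The required slack is about $n/q$, regardless of the number and lengths of the codewords. We create it by appending symbols of the smallest alphabet. Let
$$\beta=\frac{qh}{q-1},\qquad \sigma=\beta-1-\ln\beta .$$
The number $\sigma$ is Gallager's constant for the redundancy of $q$-ary Huffman codes [7], expressed in nats. The next lemma is a variant of his bound in which a length that is already admissible is not charged $\sigma$.

**Lemma 2 (Rounding).** *Let $0<\kappa\le1$, and let real numbers $b\le b_j\le x_j$ satisfy $\sum_je^{-x_j}\le1$. For every source $P$, there are $y_j\in b_j+h\mathbb N$ with $\sum_je^{-y_j}\le\kappa$ and*
$$\sum_jp_j(y_j-x_j)\le\sigma\sum_{j:\,b_j\ne x_j}p_j+\frac{\beta(1-\kappa)+he^{-b}}{\kappa}.$$

### B. Detours

For a nonempty set $F\subseteq\mathbb Z_n$, let $a(F)=\sum_{i\in F}a_i$. This is the least descriptive length of a word with support $F$.

**Definition 2 (Detour).** The *detour* of $F$ through channel $i$ is
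$$d_i(F)=\min\{s\in a_i+S: s\ge a(F)\}-a(F).$$

In other words, it is the least amount by which $a(F)$ must grow to become the length of a word that uses channel $i$. In particular, $d_i(F)=0$ when $i\in F$.

**Lemma 3.** *Let $q>2n$ and $\eta=\dfrac{(n+1)h}{q-2n}$. For every uniquely decodable code $C$ on $P$ and every channel $i$,*
$$L_{\rm tree}(P)\le L(C)+\sum_jp_j\,d_i(F_j)+\eta. \tag{1}$$
*If moreover $a_i\le|\mathbf c_j|$ for all $j$, then*
$$L_{\rm tree}(P)\le L(C)+\sigma\sum_{j:\,i\notin F_j}p_j+\eta. \tag{2}$$

Next, we show that detours cannot be avoided. Write $Q^k=(q_i^k)_{i\in\mathbb Z_n}$.

**Lemma 4.** *Fix $Q$ and a probability distribution $\pi$ on an intersecting family of subsets of $\mathbb Z_n$. Let*
$$A=\sum_F\pi_F\,a(F),\qquad D=\min_i\sum_F\pi_F\,d_i(F).$$
*There are $\delta>0$ and, for all large $k$, sources $P_k$ such that over $Q^k$,*
$$L_{\rm pre}(P_k)\le kA,\qquad L_{\rm tree}(P_k)\ge k(A+D)-O(ke^{-\delta k}).$$

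The construction enlarges the example of [3] and the selvage core of [6], in which every channel is missed by some codeword. We replace each such codeword by a whole class of codewords. The class is so large that the Kraft inequality allows only a negligible part of it to be shortened.

## IV. Main Results

### A. The Slope of a Tuple

Lemmas 3 and 4 describe a game. The source chooses a distribution on intersecting supports, then the decoder chooses a root and pays the expected detour.

**Definition 3 (Slope).** The *slope* of $Q$ is
$$v(Q)=\max_\pi\ \min_{i\in\mathbb Z_n}\ \sum_F\pi_F\,d_i(F),$$
where $\pi$ ranges over the distributions supported on an intersecting family of subsets of $\mathbb Z_n$.

The slope is the largest value among finitely many linear programs, and $v(Q^k)=k\,v(Q)$.

**Theorem 1.** *If $q>2n$, then $\Delta_{\rm ud}(Q)\le v(Q)+\eta$. Moreover, for every fixed $Q$ there is $\delta>0$ such that, as $k\to\infty$,*
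$$\Delta(Q^k)=k\,v(Q)+O(ke^{-\delta k}).$$
*The same estimate holds for $\Delta_{\rm ud}(Q^k)$.*

*Example 1.* Let $n=3$, $H_i=\mathbb Z_3\setminus\{i\}$ and $d_i=d_i(H_i)$. An intersecting family with no common channel consists of $H_0,H_1,H_2$ and possibly $\mathbb Z_3$. A root of class $i$ then costs $\pi_{H_i}d_i$. Hence
$$v(Q)=\big(d_0^{-1}+d_1^{-1}+d_2^{-1}\big)^{-1},$$
which is read as $0$ if some $d_i$ vanishes. Table I gives three cases.

**Table I. Detours and Slopes of Some Triples**

| $Q$ | $(e^{d_0},e^{d_1},e^{d_2})$ | $v(Q)$ | $v(Q)/\ln q$ |
|---|---|---|---|
| $(6,3,2)$ | $(1,1,1)$ | $0$ | $0$ |
| $(5,3,2)$ | $(10/6,\ 12/10,\ 16/15)$ | $0.0436$ | $0.063$ |
| $(2^8,2^{17},2^{35})$ | $(2^4,2^6,2^{10})$ | $1.3416$ | $0.242$ |

*Example 2.* The sufficient condition of [6] is *$t$-separability* for some $t\ge3$. It asks for a partition of the channels into $t$ nonempty blocks such that, for each block, no factorization $\prod_iq_i^{x_i}$ of the product of the sizes outside that block uses a channel inside it. The complements of the blocks form an intersecting family, and each channel has a positive detour on the complement of its own block. So $v(Q)>0$. For every tuple covered by [6], the altitude of $Q^k$ therefore grows linearly in $k$.

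### B. The Highest Altitude

**Theorem 2.** *Let $n\ge3$. Every tuple $Q$ of $n$ alphabet sizes satisfies*
$$\Delta(Q)<\frac{n-2}{n-1}\,\ln q .$$
*The constant $\frac{n-2}{n-1}$ cannot be lowered, even when all the sizes are powers of $2$. If $q\ge3$, the inequality also holds for $\Delta_{\rm ud}(Q)$.*

The constant has a short explanation. Unless all supports are full, some support has at most $n-1$ channels. It meets every other support, so one of its channels is used with probability at least $1/(n-1)$. Placing that channel at the root leaves only the remaining codewords to be rounded.

For the lower bound, we use the intersecting family known as the *near-pencil*:
$$G_j=\{j,n-1\}\quad(j\in\mathbb Z_{n-1}),\qquad G_*=\mathbb Z_{n-1}.$$

**Lemma 5.** *Let $n\ge3$, $M\ge2n-2$ and $B\ge2$ be integers. Put $\mu_i=i+1$ for $i\in\mathbb Z_{n-1}$, put $\mu_{n-1}=M$, and let $q_i=2^{B\mu_i-1}$. Measured in bits,*
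$$d_i(G_j)\ge B-2M\quad\text{for distinct } i,j\in\mathbb Z_{n-1},\qquad d_{n-1}(G_*)\ge B\Big(M-\binom n2\Big).$$

Take $B\gg M\gg n^2$, and spread almost all of the probability evenly over the sets $G_j$. A root on one of the first $n-1$ channels costs almost a whole symbol on all but one of these sets. A root on the last channel makes the rare codewords with support $G_*$ so long that it is no better.

### C. The Relative Loss on Three Channels

The same construction with $n=3$ and $M=4$ has three classes of codewords, with lengths close to $3$, $5$ and $6$ symbols of the smallest alphabet. Every root adds about one symbol or more to one of the classes. This is the worst case for the ratio of the lengths.

**Theorem 3.** *Let $n=3$ and $q\ge7$. Every source satisfies*
$$L_{\rm tree}(P)\le\frac{15}{14}L_{\rm ud}(P)+\frac{4\ln q}{q-6},$$
*and hence $L_{\rm tree}(P)/L_{\rm pre}(P)\le\frac{15}{14}+\frac4{q-6}$. There is a sequence of triples with $q\to\infty$, and of sources, along which this ratio tends to $15/14$.*

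## V. Concluding Remarks

We measured the cost of requiring a decoding tree. On $n\ge3$ channels it is unbounded in nats, and its supremum in symbols of the smallest alphabet is $(n-2)/(n-1)$. Our extremal tuples have large alphabets, and the highest altitude for a fixed $q$ remains open. For $q=2$, Appendix G gives an upper bound of $0.34$ bits for every $n$. We also leave open whether $15/14$ bounds the ratio for small alphabets or for more than three channels.

## Appendix A: Proof of Lemma 1

The *schedule* of a length tuple $\langle\ell_c\rangle_{c\in\mathbb Z_n}$ is the sequence of channels that contains each $c$ exactly $\ell_c$ times, starts with $i$, and is nondecreasing from its second term on. Let $T$ be the set of nonempty prefixes of the given schedules. For $s\in T$, let $w(s)$ be the product of $1/q_c$ over the terms $c$ of $s$, and let $\nu(s)$ be the number of tuples with schedule $s$. Starting from the longest sequences, define
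$$N(s)=\nu(s)+\sum_{c:\,sc\in T}\lceil N(sc)/q_c\rceil .$$

Suppose that $N(i)\le q_i$. We build a tree with $N(s)$ nodes of *type* $s$ for each $s\in T$. The root has class $i$ and has $N(i)$ children of type $i$. Among the nodes of type $s$, we make $\nu(s)$ into leaves. For each $sc\in T$, we give class $c$ to $\lceil N(sc)/q_c\rceil$ of the others and distribute $N(sc)$ children of type $sc$ among them. The leaves of this tree have the required length tuples.

It remains to show that $N(i)\le q_i$. Since $\lceil N/q_c\rceil\le N/q_c+1-1/q_c$ for integers $N$,
$$N(s)w(s)\le\nu(s)w(s)+\sum_{c:\,sc\in T}\big(N(sc)w(sc)+(1-1/q_c)w(s)\big).$$
Summing over $s\in T$ and cancelling gives
$$\frac{N(i)}{q_i}\le\kappa_0+\sum_{c\in\mathbb Z_n}\Big(1-\frac1{q_c}\Big)\sum_{s\in T:\,sc\in T}w(s).$$
Each $s$ in the inner sum consists of $i$ followed by a nondecreasing sequence of channels not exceeding $c$. The inner sum is therefore at most $q_i^{-1}\prod_{c'\le c}(1-1/q_{c'})^{-1}$. So the double sum is at most
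$$\frac1q\sum_{c=0}^{n-1}\Big(\frac q{q-1}\Big)^c=\frac{q-1}q\left(\Big(\frac q{q-1}\Big)^n-1\right)\le\frac{q-1}q\cdot\frac n{q-n}=1-\kappa_0,$$
where we used $(1-1/q)^n\ge1-n/q$. ∎

## Appendix B: Proof of Lemma 2

Start with $y_j=b_j$. Write $r_j=e^{-y_j}/p_j$ and $K=\sum_je^{-y_j}=\sum_jp_jr_j$. While $K>\kappa$, choose an index with the largest $r_j$ and add $h$ to $y_j$. The chosen ratio exceeds $\kappa$ and is divided by $q$, so the process stops. If it makes no step, then $y_j\le x_j$ for all $j$ and we are done.

Otherwise, let $u>\kappa$ be the ratio chosen at the last step. The chosen ratios do not increase over time. At the end, we therefore have $r_j\le u$ for every $j$, and $r_j\ge u/q$ if $j$ was ever chosen. The last step lowers $K$ by at most $(1-1/q)e^{-b}$, so
$$K>\kappa-(1-1/q)e^{-b}. \tag{3}$$

Let $\varphi(z)=z-1-\ln z$. This function is nonnegative, decreasing on $(0,1]$ and increasing on $[1,\infty)$. We have $\beta/q\le1\le\beta$, and $\beta-\beta/q=h$ gives $\varphi(\beta/q)=\varphi(\beta)=\sigma$. Put
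$$z_j=\frac{\beta e^{-y_j}}{up_j},\qquad z_j'=\frac{\beta e^{-x_j}}{up_j}.$$
We claim that $\varphi(z_j)-\varphi(z_j')$ is always at most $\sigma$, and is at most $0$ when $b_j=x_j$.

- Suppose that $j$ was chosen. Then $z_j\in[\beta/q,\beta]$, so $\varphi(z_j)\le\sigma$. If $b_j=x_j$, then $z'_j\ge qz_j\ge\beta$, so $\varphi(z_j')\ge\sigma$.
- Suppose that $j$ was never chosen. Then $z_j'\le z_j\le\beta$, and $z'_j=z_j$ if $b_j=x_j$. If $z_j\ge1$, then $\varphi(z_j)\le\sigma$. If $z_j<1$, then $\varphi(z_j)\le\varphi(z_j')$.

This proves the claim. Now $y_j-x_j=\varphi(z_j)-\varphi(z_j')+z_j'-z_j$. Averaging over $P$ gives
$$\sum_jp_j(y_j-x_j)\le\sigma\sum_{j:\,b_j\ne x_j}p_j+\frac\beta u(1-K).$$
The lemma follows from $u>\kappa$ and (3). ∎

## Appendix C: Proof of Lemma 3

For (1), take $b_j=x_j=|\mathbf c_j|+d_i(F_j)$. This number lies in $a_i+S$, because $|\mathbf c_j|-a(F_j)\in S$.

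For (2), take $x_j=|\mathbf c_j|$. Let $b_j=x_j$ if $i\in F_j$, and let $b_j=a_i$ otherwise.

In both cases, $h\le b_j\le x_j$, $b_j\in a_i+S$, and $\sum_je^{-x_j}\le1$. Apply Lemma 2 with $b=h$ and $\kappa=\kappa_0$. Each resulting $y_j$ lies in $a_i+S$, so it is the descriptive length of a tuple with a positive $i$-th entry. By Lemma 1, a tree-decodable code has these lengths. The last term in Lemma 2 equals
$$\frac h{\kappa_0}\Big(\frac n{q-n}+\frac1q\Big)\le\frac{(n+1)h}{q-2n}=\eta. \qquad ∎$$

## Appendix D: Proof of Lemma 4

Discard the sets with $\pi_F=0$, let $f$ be the number of remaining sets, and suppose that $q^k\ge2f$. In the $i$-th alphabet of $Q^k$, choose pairwise disjoint subsets $U_{i,F}$, one for each $F$, each of size $\lfloor q_i^k/f\rfloor$.

Let $C_F$ consist of all words that have one symbol from $U_{i,F}$ on each channel $i\in F$ and are empty elsewhere. Then
$$|C_F|\ge(2f)^{-n}e^{ka(F)}.$$
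Two words in the same class differ on a channel that both use. Words in different classes $C_F$ and $C_{F'}$ differ on every channel of $F\cap F'\neq\emptyset$. So the union of the classes is a prefix code. Give each word of $C_F$ probability $\pi_F/|C_F|$. This defines $P_k$ and shows that $L_{\rm pre}(P_k)\le kA$.

Bounded intervals contain only finitely many elements of $S$. Hence there is $\delta>0$ such that $S$ misses every interval $(a(F)-\delta,a(F))$.

Consider any tree-decodable code on $P_k$, and let $i$ be the class of its root. All its lengths lie in $k(a_i+S)$. For each $F$, every length is therefore either at least $k(a(F)+d_i(F))$ or at most $k(a(F)-\delta)$. By the Kraft inequality, at most $e^{k(a(F)-\delta)}$ codewords are of the second kind. They account for a fraction at most $(2f)^ne^{-\delta k}$ of the source symbols in class $F$. For large $k$, the expected length is thus at least
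$$\big(1-(2f)^ne^{-\delta k}\big)\,k\sum_F\pi_F\big(a(F)+d_i(F)\big)\ge\big(1-(2f)^ne^{-\delta k}\big)\,k(A+D). \qquad ∎$$

## Appendix E: Proof of Theorem 1

Given a uniquely decodable code on $P$, let $\pi_F$ be the total probability of its codewords with support $F$. The supports form an intersecting family, so some channel $i$ satisfies $\sum_F\pi_Fd_i(F)\le v(Q)$. The first statement follows from (1).

Applying this to $Q^k$ for large $k$ gives $\Delta_{\rm ud}(Q^k)\le k\,v(Q)+O(kq^{-k})$. Lemma 4, applied to a maximizing $\pi$, gives $\Delta(Q^k)\ge k\,v(Q)-O(ke^{-\delta k})$. Both estimates follow from $\Delta\le\Delta_{\rm ud}$, after replacing $\delta$ by $\min\{\delta,h\}$. ∎

## Appendix F: Proof of Lemma 5

We measure in bits. The second inequality holds because
$$d_{n-1}(G_*)\ge a_{n-1}-a(G_*)=BM-1-B\binom n2+(n-1).$$

For the first, put $X=M+\mu_j$, so that $a(G_j)=BX-2$. Consider a word that uses channel $i$ and has length at least $BX-2$. Suppose that it has $s$ symbols, and that the values $\mu_c$ of their channels add up to $Y$. Its length is $BY-s$, and $s\le Y$.

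If $Y<X$, the length is at most $BX-B-1<BX-2$, which is impossible.

If $Y=X$, then $s\le2$. Since $\mu_i<X$, the word has a second symbol, of value $X-\mu_i=M+j-i$. This value differs from $M$ and is at least $M-(n-2)\ge n$. No channel has such a value.

Hence $Y\ge X+1$, and the length is at least
$$(B-1)(X+1)=a(G_j)+B+1-X\ge a(G_j)+B-2M. \qquad ∎$$

## Appendix G: Proof of Theorem 2

*Estimates for $\sigma$.* Let $Z$ be a random variable with values in $\{\beta/q,\beta\}$ and mean $1$. With $\varphi$ as in Appendix B, we have $\sigma=\mathbb E\varphi(Z)=-\mathbb E\ln Z$. Hoeffding's lemma [8] states that $\ln\mathbb Ee^Y\le\mathbb EY+h^2/8$ whenever $Y$ takes values in an interval of length $h$. Taking $Y=\ln Z$ gives
$$\sigma\le h^2/8. \tag{4}$$
Also, $h-\sigma=1+\ln\beta-\frac h{q-1}\ge1+\ln h-\frac h{q-1}$. The last expression increases with $q$ and exceeds $2.1$ at $q=32$. Thus
$$\sigma<h-2\qquad\text{for }q\ge32. \tag{5}$$

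*Bounds from the smallest channel.* Suppose that every codeword of a uniquely decodable code $C$ has at least $s\ge1$ symbols. Apply Lemma 2 with $x_j=|\mathbf c_j|$, $b_j=b=sh$ and $\kappa=1$. The numbers $y_j/h$ are positive integers satisfying the $q$-ary Kraft inequality, so they are the lengths of a single-channel prefix code. Hence
$$L_{\rm tree}(P)\le L(C)+\sigma+hq^{-s}. \tag{6}$$
Taking $s=1$, we obtain
$$\Delta_{\rm ud}(Q)\le\sigma+h/q. \tag{7}$$

For a prefix code $C$, inequality (6) always holds with $s=2$. We prove this by induction on the number of codewords. We may assume that some codeword is a single symbol, say on channel $i$. Then every codeword uses channel $i$. Split $C$ according to the first symbol on that channel, and delete this symbol. Each part is a prefix code with fewer codewords, since the single-symbol codeword is alone in its part.

Replace each one-word part by a leaf, and apply the induction hypothesis to every other part with its conditional distribution. Joining the resulting trees under a root of class $i$ proves the claim. Therefore
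$$\Delta(Q)\le\sigma+h/q^2. \tag{8}$$

*The upper bound.* Put $\theta=\frac{n-2}{n-1}\ge\frac12$.

Case 1: $q=2$. By (4) and (8), $\Delta(Q)/h\le\frac{\ln2}8+\frac14<0.34$.

Case 2: $3\le q\le32$. By (4) and (7), $\Delta_{\rm ud}(Q)/h\le h/8+e^{-h}$. This convex function of $h$ is below $0.48$ at both $h=\ln3$ and $h=\ln32$, so it is below $\theta$ between them.

Case 3: $q>32$ and $n-1\ge h$. By (5) and (7), $\Delta_{\rm ud}(Q)<h-1\le\theta h$.

Case 4: $q>32$ and $n-1<h$. For $h\ge\ln32$ we have $e^h>h^2+4h+2$, as one sees by comparing the values at $\ln32$ and the derivatives. It follows that
$$q-2n>q-2h-2>h(h+2)>h(n+1).$$
In particular, $q>2n$ and $\eta<1$.

Let $C$ be uniquely decodable, and let $F$ be a support of $C$ with the least $a(F)$. Then $a_i\le|\mathbf c_j|$ for all $i\in F$ and all $j$. If $F=\mathbb Z_n$, every codeword uses every channel. Otherwise, $|F|\le n-1$ and $F$ meets every support. In either case, some $i\in F$ is used with probability at least $1/(n-1)$. By (2) and (5),
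$$\Delta_{\rm ud}(Q)\le\theta\sigma+\eta<\theta(h-2)+1\le\theta h.$$

*Sharpness.* Take the tuple of Lemma 5 with $M\ge n^2$ and $B=M^2$. In bits, $h=B-1$. Give $G_*$ probability $2/M$, and divide the rest equally among the sets $G_j$.

A root of class $n-1$ costs at least $\frac2M\cdot\frac{BM}2=B$. Every other root costs at least $\theta(1-2/M)(B-2M)$. Thus
$$v(Q)/h\ge\theta\,(1-2/M)^2.$$
By Theorem 1, $\Delta(Q^k)/\ln(q^k)$ tends to $v(Q)/h$ as $k\to\infty$. Since $M$ can be arbitrarily large, $\theta$ cannot be lowered. ∎

## Appendix H: Proof of Theorem 3

Let $C$ be uniquely decodable. If its codewords have a common channel, then (1) gives $L_{\rm tree}(P)\le L(C)+\eta$, which suffices.

Otherwise, use the notation of Example 1. Let $\pi_i$ be the probability of the support $H_i$, and put $D=\min_i\pi_id_i$. By (1), $L_{\rm tree}(P)\le L(C)+D+\eta$. We may assume that $D>0$. Then
$$L(C)\ge\sum_i\pi_i\,a(H_i)\ge DW,\qquad\text{where } W=\sum_i\frac{a(H_i)}{d_i}.$$
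It suffices to prove that $W\ge14$.

Order the channels and choose the unit of length so that $(a_0,a_1,a_2)=(1,\,1+x,\,1+x+y)$ with $x,y\ge0$. Then
$$W=\frac{2+2x+y}{d_0}+\frac{2+x+y}{d_1}+\frac{2+x}{d_2}.$$
We bound each $d_i$ by exhibiting elements of $a_i+S$.

- The element $a_2+1+\lceil x\rceil$ gives $d_0\le\lceil x\rceil-x$.
- The elements $a_1+a_2$ and $a_1+1+\lceil y\rceil$ give $d_1\le\min\{x,\lceil y\rceil-y\}$.
- The element $a_2+1$ gives $d_2\le y$. If $y\ge1$, the element $a_2$ gives $d_2\le y-1$.

Since every $d_i$ is positive, neither $x$ nor $y$ is an integer. These bounds show that $d_0+d_1\le1$ when $x<1$, and that $d_1+d_2\le1$ when $y<2$.

Case 1: $x<1$ and $y<2$. Here $x\ge d_1$ and $d_0,d_2\le1-d_1$. By the Cauchy–Schwarz inequality,
$$W\ge\frac{4+3d_1}{1-d_1}+\frac{2+d_1}{d_1}=\frac7{1-d_1}+\frac2{d_1}-2\ge(\sqrt7+\sqrt2)^2-2>14.$$

Case 2: $x<1$ and $y>2$. Here $W\ge4/d_0+4/d_1\ge16$.

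Case 3: $x>1$ and $y<2$. Here $W\ge4+3/d_1+3/d_2\ge16$.

Case 4: $x>1$ and $y>2$. Here
$$W\ge4+y+\frac{3+y}{\lceil y\rceil-y}+\frac3{y-1}.$$
If $y=2+z$ with $0<z<1$, this is at least
$$6+\frac5{1-z}+\frac3{1+z}\ge6+5(1+z)+3(1-z)\ge14.$$
If $y>3$, it is at least $7+2y+\frac3{y-1}\ge14.5$.

This proves the first inequality of the theorem. The bound on the ratio follows from $L_{\rm pre}(P)\ge L_{\rm ud}(P)\ge\ln q$.

For the converse, take Lemma 5 with $n=3$ and $M=4$, and give the three sets equal probabilities. Their lengths in bits are $3B-2$, $5B-2$ and $6B-2$. In Lemma 4 we then have $A=(14B-6)/3$ and $D\ge(B-8)/3$, so
$$\liminf_{k\to\infty}\frac{L_{\rm tree}(P_k)}{L_{\rm pre}(P_k)}\ge1+\frac{B-8}{14B-6}.$$
Let $B\to\infty$, with $k$ sufficiently large for each $B$. Together with the upper bound, this shows that the ratio tends to $15/14$. ∎

## References

[1] B. McMillan, "Two inequalities implied by unique decipherability," *IRE Trans. Inf. Theory*, vol. 2, no. 4, pp. 115–116, 1956.

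[2] D. A. Huffman, "A method for the construction of minimum-redundancy codes," *Proc. IRE*, vol. 40, no. 9, pp. 1098–1101, 1952.

[3] H. Yao and R. W. Yeung, "Zero-error multichannel source coding," in *Proc. IEEE Inf. Theory Workshop*, 2010.

[4] H. H. F. Yin, K. H. Ng, Y. T. Shing, R. W. F. Lai, and X. Wang, "Decision procedure for the existence of two-channel prefix-free codes," arXiv:1904.12112, 2019.

[5] H. H. F. Yin, X. Wang, K. H. Ng, R. W. F. Lai, L. K. L. Ng, and J. P. K. Ma, "On multi-channel Huffman codes for asymmetric-alphabet channels," arXiv:2105.03606, 2021.

[6] H. H. F. Yin, H. W. H. Wong, M. Tahernia, and R. W. F. Lai, "Multichannel optimal tree-decodable codes are not always optimal prefix codes," arXiv:2205.05122, 2022.

[7] R. G. Gallager, "Variations on a theme by Huffman," *IEEE Trans. Inf. Theory*, vol. 24, no. 6, pp. 668–674, 1978.

[8] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
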